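\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dem}{dem}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Semidefinite Programming with Arbitrarily Many Constraints\\ in Linear Memory}
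\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General-purpose low-memory methods for semidefinite programs with an $n\times n$ variable store at least one number per constraint. They save nothing on relaxations with $n^2$ or $n^3$ constraints, which are common in graph partitioning. We remove the dependence on the number of constraints. Our randomized polynomial-time method satisfies any feasible family of constraints, given by a separation oracle, to relative error $\epsilon$ using $\cO(n/\epsilon^2)$ words of memory. The conditioning of the solution enters only logarithmically. The memory bound is optimal up to a constant factor in the oracle model. For explicit inputs, a better exponent would give a polynomial-time algorithm for directed reachability in truly sublinear space. As an application, we approximate sparsest cut with general demands within $\cO(\sqrt{\log n})$ using $\cO(n)$ words. This answers a question of Shinde, Narayanan and Saunderson about relaxations with triangle inequalities.
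\end{abstract}

\section{Introduction}

A semidefinite program (SDP) with an $n\times n$ variable and $d$ constraints can be solved approximately without storing the variable. Sketching methods use $\cO(d+nr)$ memory to return a rank-$r$ approximation of a solution~\cite{Ding,Yur}. Gaussian sampling uses $\cO(n+d)$ memory to return a random vector whose covariance is a solution~\cite{SNS1}. For many relaxations in approximation algorithms, the term $d$ is the bottleneck. Shinde, Narayanan and Saunderson~\cite{SNS2} avoid it for \textsc{Max-k-Cut} and \textsc{Max-Agree} by discarding constraints that the rounding analysis does not use. They ask whether the sparsest cut relaxation, with its $n^3$ triangle inequalities, can also be made compatible with low memory. We show that the term $d$ can be removed for general constraints, and we determine the memory that is needed in its place.

\subsection{SDPs with many constraints}\label{sec:model}

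Let $A_1,\dots,A_m$ be nonzero positive semidefinite (PSD) $n\times n$ matrices with integer entries of absolute value at most $U$. Write $\cA(X)=(\ip{A_j}{X})_{j=1}^m$. For a family $\cF$ of pairs of nonnegative vectors, possibly infinite, consider the problem
\begin{equation}\label{prob:feas}\tag{SDP}
\text{find } X\succ0\quad\text{such that}\quad p^T\cA(X)\le q^T\cA(X)\quad\text{for all }(p,q)\in\cF .
\end{equation}
Every homogeneous linear constraint has this form if the $A_j$ span the symmetric matrices. Constant terms are represented by one extra diagonal entry, and an objective becomes a constraint by searching over its value. We say that $X$ satisfies $(p,q)$ to \emph{relative error} $\epsilon$ if
\begin{equation}\label{eq:rel}
p^T\cA(X)\le(1+\epsilon)\,q^T\cA(X).
\end{equation}
For example, let $\cF$ consist of all inequalities valid on a closed convex cone in $\R^m_+$. By the separation theorem, \eqref{eq:rel} holds for all of them exactly when the cone contains a point $y$ with $\cA(X)\le y\le(1+\epsilon)\cA(X)$.

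\begin{definition}
An \emph{$\epsilon$-oracle} for $\cF$ takes $X\succ0$ and either accepts it or returns a pair in $\cF$ that violates~\eqref{eq:rel}. The family $\cF$ is \emph{$\kappa$-feasible} if~\eqref{prob:feas} has a solution $X^\star$ with $\Tr X^\star=n$ and $X^\star\succeq I/\kappa$.
\end{definition}

The constraints may be tight at $X^\star$. In our applications, $X^\star$ is obtained by adding a small multiple of $I$ to a possibly singular solution.

We count working memory, with read-only access to the input. A \emph{word} has $\Theta(\log(nmU\kappa/\epsilon))$ bits, which is $\Theta(\log n)$ when the parameters are polynomially bounded. The oracle reads entries of $X$ on request. It supplies $p_j$ and $q_j$ on request, scaled to be integers of $\cO(1)$ words. If the constraints are listed in the input, then scanning the list is an oracle that accepts exactly when~\eqref{eq:rel} holds for all of them. This oracle needs only $\cO(n)$ words and a pointer into the list.

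\subsection{Sparsest cut}

An instance consists of capacities $c_{ij}$ and demands $c'_{ij}$ in $\{0,\dots,U\}$ on the pairs of $n$ vertices, with some demand positive. For a symmetric array $y$, let
\[
\capa(y)=\sum_{i<j}c_{ij}y_{ij},\qquad \dem(y)=\sum_{i<j}c'_{ij}y_{ij}.
\]
Let $y^S_{ij}$ be $1$ if the set $S$ separates $i$ from $j$, and $0$ otherwise. The goal is to minimize the ratio $\capa(y^S)/\dem(y^S)$ over sets with positive denominator. We denote the minimum by $\opt$.

The Goemans--Linial relaxation replaces $y^S$ by squared Euclidean distances that obey all triangle inequalities. It gives the approximation ratio $\cO(\sqrt{\log n})$ for uniform demands~\cite{ARV}. Chang, Naor and Ren~\cite{CNR}, improving on~\cite{ALN}, proved the same ratio for general demands. This matches the integrality gap~\cite{NY}.

\subsection{Contributions}

\textbf{Memory independent of the number of constraints.} Our main result is a cutting-plane method that stores a sparse representation of the inverse of $X$.

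\begin{theorem}\label{thm:main}
Given $\epsilon\in(0,1]$, $\kappa\ge1$ and an $\epsilon$-oracle for $\cF$, Algorithm~\ref{alg} makes $\cO(n\log(2\kappa)/\epsilon^2)$ oracle calls. Apart from the oracle, it uses $\cO(n/\epsilon^2)$ words of memory and expected time polynomial in $n$, $m$, $1/\epsilon$ and $\log(U\kappa)$. If $\cF$ is $\kappa$-feasible, then with probability at least $1/2$ it returns a matrix $X$ accepted by the oracle. The inverse of $X$ is a linear combination of $\cO(n/\epsilon^2)$ of the matrices $I,A_1,\dots,A_m$.
\end{theorem}

Entries of $X$ and samples from $\mathcal N(0,X)$ can be generated from this representation in $\cO(n)$ further memory. The bounds involve no width parameter and no bound on dual variables.

\textbf{Correlation matrices.} A correlation matrix is a PSD matrix with unit diagonal. Let $K$ be a set of such matrices. An \emph{additive $\epsilon$-oracle} for $K$ takes a correlation matrix $Y$. It either accepts $Y$ or returns a symmetric matrix $C$ and a number $b$ such that
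\[
\textstyle\sum_{i,j}|C_{ij}|\le1,\qquad \ip{C}{Y'}\le b\ \text{ for all }Y'\in K,\qquad \ip{C}{Y}>b+\epsilon .
\]
The coefficients are rationals of $\cO(1)$ words with a common denominator.

\begin{theorem}\label{thm:corr}
Given an additive $\epsilon$-oracle for a nonempty set $K$, an accepted matrix can be found with probability at least $1/2$ using $\cO(n/\epsilon^2)$ words, $\cO(n\log(2/\epsilon)/\epsilon^2)$ oracle calls and expected polynomial time.
\end{theorem}

This covers the full relaxations of \textsc{Max-k-Cut} and \textsc{Max-Agree}, with or without triangle inequalities, on graphs of any density.

\textbf{Sparsest cut in linear memory.} The optimum of sparsest cut can be very small, so additive error does not suffice. Relative error does, even with $\epsilon=1$.

\begin{theorem}\label{thm:sc}
There is an algorithm for sparsest cut with general demands that runs in expected polynomial time, uses $\cO(n)$ words of $\cO(\log(nU))$ bits, and with probability at least $1-1/n$ returns a cut of ratio $\cO(\sqrt{\log n})\opt$.
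\end{theorem}

We know of no earlier polynomial-time algorithm with this ratio and memory, even for uniform demands.

\textbf{Matching lower bounds.} The memory bounds of~\cite{SNS1,SNS2} in terms of $d$ or the number of edges do not depend on $\epsilon$. A bound that is independent of $d$ cannot keep this feature. Section~\ref{sec:lower} specifies the two models in the following theorem.

\begin{theorem}\label{thm:lower}
Consider testing feasibility over correlation matrices to additive error $\epsilon$.
\begin{enumerate}
\item[(a)] Fix $\delta>0$ and let $n^{-1/2+\delta}\le\epsilon\le1/3$. Every oracle algorithm needs $\Omega(n/\epsilon^2)$ calls. If it makes polynomially many calls, it needs $\Omega(n\log n/\epsilon^2)$ bits of memory.
\item[(b)] Fix $\delta>0$ and a rational $\gamma\in(0,1/2]$, and let $\epsilon=n^{-\gamma}$. Suppose that explicit instances can be solved in polynomial time with $\cO(n^{1-\delta}/\epsilon^2)$ bits. Then, for some $\delta'>0$, reachability in $N$-vertex directed graphs can be decided in polynomial time with $\cO(N^{1-\delta'})$ bits.
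\end{enumerate}
\end{theorem}

In the range of part~(a), Theorem~\ref{thm:corr} is therefore optimal in memory up to a constant factor. It is simultaneously optimal in oracle calls up to a factor $\cO(\log(1/\epsilon))$.

\subsection{Literature review}

We begin with general-purpose methods. The factorization approach~\cite{BM} and the methods of~\cite{Ding,SNS1,Yur} keep a multiplier or residual for each constraint. Streaming solvers~\cite{CGW25,SYZ} reach high accuracy but use $\Omega(n^2)$ memory. Cutting-plane methods such as Vaidya's~\cite{Vai} allow any number of constraints, but here they would keep $\Theta(n^2)$ of them.

\paragraph{Online learning.} The closest precursors of Theorem~\ref{thm:corr} are the regret bounds for predicting matrix entries due to Hazan, Kale and Shalev-Shwartz~\cite{HKS} and Christiano~\cite{Chr}. Christiano uses a log-determinant regularizer to obtain regret $\cO(\sqrt{nT})$ in $T$ rounds. This already identifies $n/\epsilon^2$ as the number of rounds for additive error. These papers do not address memory or relative error. Rank-one updates of an inverse matrix also appear in metric learning~\cite{ITML}.

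\paragraph{Sparsification and sketching.} A positive combination of rank-one PSD matrices has a spectral approximation with $\cO(n/\epsilon^2)$ terms~\cite{BSS}. Our deletion rule borrows from the removal of low-leverage constraints in~\cite{Vai} and from random resparsification~\cite{KPPS}. Our combinations have both signs, and cancellation can make every term important. Controlling this cancellation is the main point of our analysis. Optimal sketches of inner products and distances are known when the vectors are given~\cite{AlK,IW}. Our method finds unknown vectors within the memory needed for such a sketch.

\paragraph{Sparsest cut.} For uniform demands, the methods of Arora and Kale~\cite{ArK} and Sherman~\cite{She} avoid a dense variable by combining random projections with flow computations. They are tailored to the problem and aim at speed. For general demands, Ovsiankin~\cite{Ovs} speeds up the embedding step of the rounding, given a solution of the relaxation.

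\subsection{Outline}
Section~\ref{sec:method} describes the method and proves Theorem~\ref{thm:main}. Sections~\ref{sec:corr} and~\ref{sec:sc} apply it to correlation matrices and to sparsest cut. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. The lemmas are proved in Appendix~\ref{app}.

\paragraph{Notations.} We write $\ip AB=\Tr(A^TB)$, $e_i$ for a standard basis vector, and $\one$ for the all-ones vector. We set $L_{ij}=(e_i-e_j)(e_i-e_j)^T$, so that $\ip{L_{ij}}X=\|v_i-v_j\|^2$ when $X$ is the Gram matrix of $v_1,\dots,v_n$. The positive and negative parts of a vector $w$ are $w^+,w^-\ge0$. Logarithms are natural unless a base is shown, and $n\ge2$.

\section{A Sparse-Inverse Cutting-Plane Method}\label{sec:method}

Put $A_0=I$. The algorithm stores the nonzero entries of a vector $w=(w_0,\dots,w_m)$, which may have either sign. This vector defines
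\[
M^\pm=\sum_j w_j^\pm A_j,\qquad M=M^+-M^-,\qquad X=M^{-1},\qquad x_j=\ip{A_j}{X}.
\]
None of these matrices is stored. The parameters are
\[
\eta=\frac1{\lceil12/\epsilon\rceil},\quad s=\frac{18n}{\eta^2},\quad T=\frac{32n\lceil1+\log_2\kappa\rceil}{\eta^2},\quad \rho=\frac1{2sn^2UT},\quad W=\frac{12n\kappa}{\eta}.
\]

\begin{algorithm}[ht]
\caption{Sparse-inverse cutting-plane method}\label{alg}
\DontPrintSemicolon
\KwIn{$A_1,\dots,A_m$, $\epsilon$, $\kappa$, and an $\epsilon$-oracle}
\KwOut{a vector $w$ with at most $s$ nonzeros whose matrix $X$ is accepted, or \textsc{fail}}
$w\leftarrow(1,0,\dots,0)$\;
\For{$t=1,\dots,T$}{
\uIf{$|\supp w|<s$}{
(\emph{Cut}) Call the oracle on $X$, and return $w$ if it accepts\;
Let $(p,q)$ be its answer and let $Z=(p+q)^T\cA(X)$\;
Make one random update: for each $j\ge1$, with probability $p_jx_j/Z$ add $\eta/((1+\eta)x_j)$ to $w_j$, and with probability $q_jx_j/Z$ subtract $\eta/x_j$ from $w_j$\;
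}
\uElseIf{some $j\in\supp w$ has $|w_j|x_j\le\eta/2$}{
(\emph{Thin}) For one such $j$, replace $w_j$ by $0$ or $2w_j$ with equal probability\;
}
\Else{
(\emph{Shrink}) $w\leftarrow\left(1-\frac1{2n}\right)\left(w+\frac{\eta}{2n}w^-\right)$\;
}
Round every $w_j$ upward to a multiple of $\rho$\;
\lIf{$\max_j|w_j|>W$}{return \textsc{fail}}
}
return \textsc{fail}\;
\end{algorithm}

A cut step records one sampled term of the violated constraint, however many terms that constraint has. When the memory is full, a thinning step tries to delete a term of small leverage $|w_j|x_j$. If there is no such term, then $M^+$ and $M^-$ must largely cancel, because $\sum_jw_jx_j=n$. In that case, a small reduction of $M^-$ increases the determinant by a constant factor. This is the shrink step.

\paragraph{Progress of the iterates.} All three steps increase the potential
\[
G(w)=\log\det M-\eta^2|\supp w| .
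\]
In the next two lemmas, $w'$ is the vector after one update and rounding. Expectations are conditional on the past and on the oracle's answer.

\begin{lemma}\label{lem:progress}
Every iterate satisfies $M\succ0$ and $|\supp w|\le s$. Every update satisfies $\E[G(w')]\ge G(w)+\eta^2/4$.
\end{lemma}

\paragraph{Comparison with a feasible point.} Suppose that $\cF$ is $\kappa$-feasible with solution $X^\star$, and define
\[
u(w)=(1+\eta)\ip{M^+}{X^\star}-\ip{M^-}{X^\star}.
\]
Since $\ip M{X^\star}\ge0$, we have
\begin{equation}\label{eq:u}
u(w)\ge\ip M{X^\star}\qquad\text{and}\qquad u(w)\ge\eta\ip{M^+}{X^\star}\ge\eta\ip{M^-}{X^\star}.
\end{equation}
The first inequality bounds the determinant of $M$ in terms of $u$. The second, which is the reason for the factor $1+\eta$, bounds the cost of a shrink step.

\begin{lemma}\label{lem:super}
Every update satisfies $\E[u(w')]\le u(w)+1/T$.
\end{lemma}

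\begin{lemma}\label{lem:stop}
If $\cF$ is $\kappa$-feasible, then Algorithm~\ref{alg} fails with probability at most $1/2$.
\end{lemma}

\paragraph{Computational complexity of Algorithm~\ref{alg}.} It remains to work with $X$ in exact arithmetic without storing it.

\begin{lemma}\label{lem:arith}
Let $w$ be an iterate with $\max_j|w_j|\le W$. Each of the following takes $\cO(n)$ words in addition to $w$, and expected polynomial time.
\begin{enumerate}
\item[(a)] Computing any $X_{il}$ or $x_j$. These are rationals of $\cO(n)$ words with a common denominator.
\item[(b)] Performing one iteration of Algorithm~\ref{alg}, apart from the oracle.
\item[(c)] Computing any entry of a fixed $n\times n$ matrix $R$ with $RR^T=X$, as a signed square root of a rational of $\cO(n)$ words.
\end{enumerate}
\end{lemma}

Each nonzero weight is a multiple of $\rho$ bounded by $W$, so $w$ occupies $\cO(s)$ words. Lemmas~\ref{lem:progress}, \ref{lem:stop} and~\ref{lem:arith} therefore prove Theorem~\ref{thm:main}. By part~(c), a sample $Rg\sim\mathcal N(0,X)$ can be computed from a standard Gaussian vector $g$ while storing $\cO(n)$ further numbers.

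\section{Application of the Method to Correlation Matrices}\label{sec:corr}

Take the $A_j$ to be the matrices $e_ie_i^T$ and $L_{ij}$. As in~\cite{SNS2}, we turn $X\succ0$ into a correlation matrix by scaling it and filling in the diagonal:
\begin{equation}\label{eq:Y}
Y(X)=X/h+\operatorname{Diag}(1-X_{ii}/h),\qquad h=\max_iX_{ii}.
\end{equation}

\begin{lemma}\label{lem:convert}
Let $K\ne\emptyset$ and $\alpha=1/\lceil6/\epsilon\rceil$. Calling an additive $\epsilon$-oracle for $K$ on $Y(X)$ yields an $\alpha$-oracle for a $(1/\alpha)$-feasible family. It accepts $X$ exactly when $Y(X)$ is accepted.
\end{lemma}

Theorem~\ref{thm:corr} follows from this lemma and Theorem~\ref{thm:main}.

\paragraph{Generating feasible solutions for \textsc{Max-k-Cut} and \textsc{Max-Agree}.} Let $a_{ij}$ be nonnegative edge weights, obtained by dividing integer weights of $\cO(1)$ words by their sum. For \textsc{Max-Agree}, let $E^+$ and $E^-$ be the similar and dissimilar edges. The two relaxations maximize, over correlation matrices,
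\begin{align*}
f(Y)&=\tfrac{k-1}k\textstyle\sum_{ij\in E}a_{ij}(1-Y_{ij}) &&\text{subject to } Y_{ij}\ge-\tfrac1{k-1}\text{ for all }i\ne j,\\
f(Y)&=\textstyle\sum_{ij\in E^+}a_{ij}Y_{ij}+\sum_{ij\in E^-}a_{ij}(1-Y_{ij}) &&\text{subject to } Y_{ij}\ge0\text{ for all }i\ne j .
\end{align*}
Either may be strengthened by the triangle inequalities $Y_{ij}+Y_{jl}-Y_{il}\le1$ for distinct $i,j,l$.

\begin{lemma}\label{lem:kcut}
For each of these relaxations, an exactly feasible point with value at least $1-\epsilon$ times the optimum can be found with high probability, in expected polynomial time and $\cO(n/\epsilon^2)$ words. Gaussian samples with this covariance can be generated in $\cO(n)$ further memory.
\end{lemma}

The Gaussian rounding schemes of~\cite{CGW,FJ,GM} apply to this point. Theorem~\ref{thm:corr} also applies to vector coloring~\cite{KMS}, where the constraint on every edge must be met.

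\section{Application of the Method to Sparsest Cut}\label{sec:sc}

In this section the $A_j$ are the matrices $L_{ij}$, and $x_{ij}=\ip{L_{ij}}X$. We use Algorithm~\ref{alg} twice. The first run solves a relaxation, and the second finds the embedding needed to round it.

If $\opt=0$, then some connected component of the capacity graph is an optimal cut, and it can be found in $\cO(n)$ words. We therefore assume that $\opt>0$. With $\Gamma=n^2U$, we then have $2/\Gamma\le\opt\le\Gamma/2$.

\paragraph{Solving the relaxation.} For a power of two $\lambda\in[4/\Gamma,2\Gamma]$, consider the system
\begin{equation}\label{prob:sc}\tag{SC-Rel}
\begin{cases}
\capa(x)\le\lambda\dem(x),\\
x_{ij}\le\Gamma x_{kl}&\text{for all }i\ne j,\ k\ne l,\\
x_{i_0i_r}\le x_{i_0i_1}+\dots+x_{i_{r-1}i_r}&\text{for all sequences of distinct vertices }i_0,\dots,i_r .
\end{cases}
\end{equation}
Errors in triangle inequalities compound along a path, so we impose an inequality for every path. The exponential number of constraints costs no memory.

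\begin{lemma}\label{lem:metric}
If $\lambda\ge2\opt$, then with probability at least $1/2$, in expected polynomial time and $\cO(n)$ words, we obtain a metric $\mu$ on the vertices with the following properties.
\begin{enumerate}
\item[(a)] Its nonzero distances are integers in $[1,2\Gamma]$, computable in polynomial time and $\cO(n)$ words.
\item[(b)] $\capa(\mu)\le8\lambda\dem(\mu)$.
\item[(c)] There are vectors $v_i$ with $\frac12\|v_i-v_j\|^2\le\mu_{ij}\le2\|v_i-v_j\|^2$ for all $i,j$.
\end{enumerate}
\end{lemma}

\paragraph{Finding a Euclidean embedding.} Vectors $f_1,\dots,f_n$ embed $\mu$ with \emph{distortion} at most $D$ if, after scaling, $\mu_{ij}\le\|f_i-f_j\|\le D\mu_{ij}$ for all $i,j$. We use the following case of the embedding theorem for quasisymmetrically Hilbertian spaces; see~\cite[Section~1.1 and Definition~2]{CNR}.

\begin{theorem}[Chang, Naor and Ren]\label{thm:cnr}
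Let $\mu$ be a metric on $n$ points. Suppose that there are distinct vectors $v_i$ in a Hilbert space such that $\mu_{ij}\le\mu_{il}/16$ implies $\|v_i-v_j\|\le\|v_i-v_l\|/2$. Then $\mu$ embeds in Euclidean space with distortion at most $C_0\sqrt{\log n}$, where $C_0$ is an absolute constant.
\end{theorem}

Property~(c) gives the hypothesis: if $\mu_{ij}\le\mu_{il}/16$, then
\[
\|v_i-v_j\|^2\le2\mu_{ij}\le\mu_{il}/8\le\|v_i-v_l\|^2/4 .
\]
We need only the existence of the embedding, because finding one is again an SDP~\cite{LLR}.

\begin{lemma}\label{lem:embed}
Let $\mu$ be a metric whose nonzero squared distances are integers in $[1,\Delta]$, available on request. Suppose that $\mu$ embeds with distortion at most a given rational $D$, and let $\epsilon\in(0,1]$ be rational. With probability at least $1/2$, Algorithm~\ref{alg} finds the Gram matrix of an embedding with distortion at most $(1+\epsilon)D$. It takes expected polynomial time and $\cO(n/\epsilon^2)$ words, where a word is long enough to hold $n$, $\Delta$, $D$ and $\epsilon$.
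\end{lemma}

The inverse of this Gram matrix is a multiple of $I$ plus the Laplacian of a graph with $\cO(n/\epsilon^2)$ edges of positive or negative weight. Thus near-optimal Euclidean embeddings can always be described by sparse signed graphs.

\paragraph{Generating a cut.}
\begin{lemma}\label{lem:round}
Let $\mu$ be as in Lemma~\ref{lem:metric}. Given an embedding of $\mu$ with distortion at most $2D$ from Lemma~\ref{lem:embed}, a cut of ratio $\cO(D\lambda)$ can be found with probability at least $1/32$, in polynomial time and $\cO(n)$ words.
\end{lemma}

Apply the three lemmas in turn, with $\epsilon=1$ and $D=\lceil C_0\sqrt{\log n}\rceil$. One of the candidate values of $\lambda$ lies in $[2\opt,4\opt)$. For this value, a trial produces a cut of ratio $\cO(\sqrt{\log n})\opt$ with probability at least $1/128$. The time and memory bounds hold for every $\lambda$. We run $\cO(\log n)$ trials for each candidate, reusing memory, and keep the best cut. This proves Theorem~\ref{thm:sc}.

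\section{Lower Bounds on Memory}\label{sec:lower}

\paragraph{Constraints given by an oracle.} The task is to decide, with error probability at most $1/3$, whether $K$ is empty. The algorithm has an additive $\epsilon$-oracle that accepts only matrices within entrywise distance $\epsilon$ of $K$. It keeps $S$ bits between calls. Each query may be any randomized function of these bits and of the index of the call, and its length is not charged. Algorithm~\ref{alg} fits this model, and two runs of it solve the task.

\begin{lemma}\label{lem:oracle}
Fix $\delta>0$ and let $n^{-1/2+\delta}\le\epsilon\le1/3$. An algorithm for this task that makes at most $Q$ calls satisfies $S+\log_2Q=\Omega(n\log n/\epsilon^2)$ and $Q=\Omega(n/\epsilon^2)$.
\end{lemma}

The proof uses the point configurations of Larsen and Nelson~\cite{LN}.

\paragraph{Constraints given explicitly.} Now the input lists polynomially many inequalities $\ip CY\le b$ with $\sum_{i,j}|C_{ij}|\le1$. Each has $\cO(\log n)$-bit coefficients with a common denominator. The task is to distinguish two cases: some correlation matrix satisfies them all, or every correlation matrix violates one by more than $n^{-\gamma}$. Theorem~\ref{thm:corr} does this with $\cO(n^{1+2\gamma}\log n)$ bits.

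\begin{lemma}\label{lem:reach}
Fix a rational $\gamma\in(0,1/2]$ and $\delta\in(0,1)$. If this task can be solved in polynomial time with $\cO(n^{1+2\gamma-\delta})$ bits, then directed reachability can be decided in polynomial time with $\cO(N^{1-\delta'})$ bits for some $\delta'>0$. The reduction is deterministic, and applies to both deterministic and bounded-error algorithms.
\end{lemma}

The best space bound known for directed reachability in polynomial time is $N/2^{\Theta(\sqrt{\log N})}$~\cite{BBRS}. It is optimal in a restricted model, even with randomization~\cite{EPA}. For deterministic algorithms, the conclusion of Lemma~\ref{lem:reach} would refute Yamakami's linear space hypothesis~\cite{Yam}. Lemmas~\ref{lem:oracle} and~\ref{lem:reach} prove Theorem~\ref{thm:lower}.

\section{Discussion}\label{sec:disc}

We have shown that $\cO(n/\epsilon^2)$ words suffice to solve an SDP to relative error $\epsilon$, whatever the number of constraints, and that this bound is tight in the oracle model. There is then no need to thin out a relaxation to save memory. For sparsest cut, it was useful to add exponentially many constraints.

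The results have two limitations. First, the output is in general only approximately feasible. We restored exact feasibility for \textsc{Max-k-Cut} and \textsc{Max-Agree}. For sparsest cut we rounded the approximate solution directly, and we do not claim a $(1+\epsilon)$-approximation of the Goemans--Linial value. Second, the exact arithmetic in Lemma~\ref{lem:arith} makes the running time a polynomial of high degree. We have not tested the method numerically.

\paragraph{Reducing the number of passes.} If the constraints arrive in a stream, each oracle call takes one pass. We do not know whether relative error $\epsilon$ can be reached in the same memory with a number of passes polynomial in $\log(n\kappa)$ and $1/\epsilon$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:progress}}
\begin{proof}
Let $M\succ0$ and $A\succeq0$, and suppose that $y=a\ip A{M^{-1}}>-1$ for a real number $a$. The eigenvalues $y_i$ of $aM^{-1/2}AM^{-1/2}$ have a common sign and sum to $y$. Hence each exceeds $-1$, and $\prod_i(1+y_i)\ge1+y$. This gives
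\begin{equation}\label{eq:det}
M+aA\succ0\qquad\text{and}\qquad\log\det(M+aA)-\log\det M\ge\log(1+y).
\end{equation}
We also use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

Initially $M=I$. In each case below, \eqref{eq:det} shows that $M$ stays positive definite, so all $x_j$ are positive. The support grows only in a cut step, and then by at most one, so its size never exceeds $s$.

\paragraph{Cut step.} The update is positive with probability $\pi=p^T\cA(X)/Z$. Since~\eqref{eq:rel} is violated,
\[
2\pi-1>\frac{\epsilon}{2+\epsilon}\ge4\eta .
\]
In~\eqref{eq:det} we have $y=\eta/(1+\eta)\ge\eta-\eta^2$ with probability $\pi$, and $y=-\eta$ otherwise. Thus $\E[y]\ge\eta(2\pi-1)-\eta^2\ge3\eta^2$, and $\log\det M$ increases by at least $2\eta^2$ in expectation. After the charge for one new nonzero, $G$ increases by at least $\eta^2$ in expectation.

\paragraph{Thinning step.} Here $y=\pm|w_j|x_j$ with equal probability, so $\E[\log(1+y)]\ge-\eta^2/4$. The support loses an element with probability $1/2$. Hence $G$ increases by at least $\eta^2/2-\eta^2/4$ in expectation.

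\paragraph{Shrink step.} There are $s$ nonzero weights, and each has $|w_j|x_j>\eta/2$. Hence $\ip{M^++M^-}X>9n/\eta$. Since $\ip{M^+-M^-}X=n$, we get $\ip{M^-}X\ge4n/\eta$. The new matrix is $(1-\frac1{2n})(M+\frac\eta{2n}M^-)$, so~\eqref{eq:det} applies with $y\ge2$. The support does not change, and $G$ increases by at least
\[
\log3+n\log\left(1-\tfrac1{2n}\right)\ge\log\tfrac32\ge\eta^2/4 .
\]

\paragraph{Rounding.} Rounding upward adds a PSD matrix to $M$ and leaves zero weights at zero. It cannot decrease $G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:super}}
\begin{proof}
Let $x_j^\star=\ip{A_j}{X^\star}$. Since $1\le\Tr A_j\le nU$, we have
\begin{equation}\label{eq:xstar}
1/\kappa\le x_j^\star\le n^2U\qquad(0\le j\le m).
\end{equation}
Write $u(w)=\sum_j\psi(w_j)x_j^\star$, where $\psi(a)=a+\eta\max\{a,0\}$. The function $\psi$ is subadditive and positively homogeneous.

In a cut step, the two possible increments of $w_j$ have $\psi$-values $\eta/x_j$ and $-\eta/x_j$. By subadditivity and the feasibility of $X^\star$, the expected change of $u$ is at most
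\[
\sum_{j=1}^m\frac{(p_j-q_j)x_j}Z\cdot\frac\eta{x_j}\,x_j^\star=\frac\eta Z\,(p-q)^T\cA(X^\star)\le0 .
\]
In a thinning step, the expected change is zero by homogeneity. In a shrink step, no weight changes sign. By~\eqref{eq:u}, the new value of $u$ is
\[
\left(1-\tfrac1{2n}\right)\left(u(w)+\tfrac\eta{2n}\ip{M^-}{X^\star}\right)\le\left(1-\tfrac1{2n}\right)\left(1+\tfrac1{2n}\right)u(w)\le u(w).
\]
Finally, rounding raises at most $s$ weights by less than $\rho$ each. By~\eqref{eq:xstar}, this adds at most $(1+\eta)s\rho n^2U\le1/T$ to $u$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stop}}
\begin{proof}
Consider the algorithm without the test $\max_j|w_j|>W$, and keep $w$ fixed once the oracle accepts. Let $\tau\le T$ be the number of updates made. The original algorithm can fail only if $\tau=T$ or some weight exceeds $W$ in absolute value.

\paragraph{Bound on the number of updates.} Apply $\log y\le y-1$ to the eigenvalues of $(X^\star)^{1/2}M(X^\star)^{1/2}$. With~\eqref{eq:u}, this gives
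\[
\log\det M+\log\det X^\star\le\ip M{X^\star}-n\le u(w)-n .
\]
So $\Psi=G-u$ is always at most $n\log\kappa-n$. Initially $\Psi=-\eta^2-(1+\eta)n\ge-2n$. By Lemmas~\ref{lem:progress} and~\ref{lem:super}, each update increases $\Psi$ by at least $\eta^2/4-1/T\ge\eta^2/8$ in conditional expectation. Summing over the $T$ iterations yields
\[
\frac{\eta^2}8\,\E[\tau]\le n(1+\log\kappa).
\]
Therefore $\E[\tau]\le T/4$, and $\Pr[\tau=T]\le1/4$.

\paragraph{Bound on the weights.} Let $u_t$ be the value of $u$ after iteration $t$. The sequence $u_t+1-t/T$ is a nonnegative supermartingale that starts at $(1+\eta)n+1\le3n$. By the maximal inequality, it exceeds $12n$ with probability at most $1/4$. As long as $u\le12n$, \eqref{eq:u} and~\eqref{eq:xstar} give
\[
\eta|w_j|/\kappa\le\eta|w_j|x_j^\star\le u\le12n,
\]
so $|w_j|\le W$. The two failure probabilities sum to at most $1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:arith}}
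\begin{proof}
Let $\omega$ be the word length. The matrix $B=M/\rho$ has integer entries of $\cO(\omega)$ bits, and each entry can be recomputed from $w$. Every minor of $B$ has $\cO(n\omega)$ bits.

\paragraph{Determinants.} Let $B'$ be a square submatrix of $B$, and let $P>n$ be a prime of $\cO(\omega)$ bits. For each $k\le n$, compute $\Tr((B')^k)$ modulo $P$ by repeatedly multiplying each basis vector by $B'$. Newton's identities then give $\det B'$ modulo $P$. This uses $\cO(n)$ words. Repeat for the first $\cO(n\omega)$ primes greater than $n$, each of which has $\cO(\omega)$ bits. Combine the residues one at a time by the Chinese remainder theorem, keeping only the current residue and modulus. This computes $\det B'$ in polynomial time and $\cO(n)$ words.

\paragraph{Part (a).} We have $X=\adj(B)/(\rho\det B)$, and the entries of $\adj(B)$ are signed minors. The integer $N_j=\ip{A_j}{\adj(B)}$ can be accumulated one term at a time, and $x_j=N_j/(\rho\det B)$.

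\paragraph{Part (b).} To sample the update in a cut step, draw a uniform nonnegative integer below $\sum_j(p_j+q_j)N_j$ by rejection sampling. Locate it among the partial sums by recomputing them. All other operations are comparisons, updates and roundings of one weight at a time. Each involves a constant number of rationals of $\cO(n)$ words.

\paragraph{Part (c).} Let $M_k$ be the leading $k\times k$ submatrix of $M$. Let $y_k\in\R^n$ be $M_k^{-1}e_k$, padded with zeros. For $l\le k$ we have $y_l^TMy_k=(y_l)_k$, which is zero if $l<k$ and positive if $l=k$. The matrix $R$ with columns $y_k/\sqrt{(y_k)_k}$ therefore satisfies $R^TMR=I$, and so $RR^T=X$. The entries of $y_k$ are given by Cramer's rule.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convert}}
\begin{proof}
Fix $Y^\star\in K$ and set $X^\star=(1-\alpha)Y^\star+\alpha I$. Let $\cF$ consist of all pairs $(p,q)$ satisfied by $X^\star$. This family is $(1/\alpha)$-feasible.

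Suppose that the additive oracle returns $(C,b)$ on $Y=Y(X)$. By subtracting $\Tr C$ from $b$, we may assume that $C$ has zero diagonal. Then $-1\le\ip C{Y^\star}\le b<\ip CY\le1$. Choose $l$ with $X_{ll}=h$, and define the linear functional
\[
\phi(X')=\ip C{X'}-(b+\alpha)X'_{ll}.
\]
It satisfies
\[
\phi(X^\star)=(1-\alpha)\ip C{Y^\star}-b-\alpha\le0,\qquad \phi(X)=h\left(\ip CY-b-\alpha\right)>5\alpha h .
\]
Use the identity $X'_{ij}=(X'_{ii}+X'_{jj}-\ip{L_{ij}}{X'})/2$ to write $\phi(X')=a^T\cA(X')$, and return $(p,q)=(a^+,a^-)$. This pair belongs to $\cF$. Since $X_{ii}\le h$ and $\ip{L_{ij}}X\le4h$,
\[
q^T\cA(X)\le\sum_{i\ne j}|C_{ij}|\,\frac{h+h+4h}2+|b+\alpha|\,h\le5h .
\]
Hence $(p-q)^T\cA(X)=\phi(X)>\alpha\,q^T\cA(X)$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kcut}}
\begin{proof}
The matrix $Y^\circ=(I+\one\one^T)/2$ satisfies every inequality with slack at least $1/2$, and $f(Y^\circ)\ge0$. The optimum $f^\star$ is at most $1$. It is at least $1/2$, as shown by $I$ for \textsc{Max-k-Cut} and by $Y^\circ$ for \textsc{Max-Agree}.

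Let $\alpha=1/\lceil10/\epsilon\rceil$. For each multiple $v$ of $\alpha$ in $[0,1]$, add the constraint $f(Y)\ge v$. After dividing the triangle inequalities by $3$, the absolute values of the coefficients in each constraint sum to at most $1$. Scanning the constraints is thus an additive $\alpha$-oracle. Apply Theorem~\ref{thm:corr} $\cO(\log n)$ times for each $v$, and keep the accepted matrix $Y$ with the largest $v$. With high probability, $f(Y)\ge f^\star-2\alpha\ge(1-4\alpha)f^\star$.

The matrix $Y$ violates each original inequality by at most $3\alpha$. Hence $(1-6\alpha)Y+6\alpha Y^\circ$ is feasible, and its value is at least $(1-10\alpha)f^\star$. By~\eqref{eq:Y}, it is a nonnegative combination of $X$, a nonnegative diagonal matrix and $\one\one^T$. A sample is the sum of independent samples for these three parts.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:metric}}
\begin{proof}
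We show that~\eqref{prob:sc} is $(\Gamma+1)$-feasible and construct a $1$-oracle for it.

\paragraph{Feasibility.} Let $S$ be an optimal cut with indicator vector $\one_S$. The matrix $\one_S\one_S^T+I/\Gamma$ gives $x^\star_{ij}=y^S_{ij}+2/\Gamma$ for $i\ne j$. These values form a metric, and any two have ratio at most $1+\Gamma/2\le\Gamma$. The total capacity is at most $\Gamma/2$, and $\capa(y^S)\ge1$. Hence
\[
\capa(x^\star)\le\capa(y^S)+1\le2\opt\cdot\dem(y^S)\le\lambda\dem(x^\star).
\]
The average eigenvalue of the matrix is at most $1+1/\Gamma$, and the smallest is at least $1/\Gamma$. Scaling it to have trace $n$ proves the claim.

\paragraph{The oracle.} First scan the constraints in the first two lines of~\eqref{prob:sc}, and return any that fails by more than a factor $2$. If there is none, rescale $x$ so that $\min_{i\ne j}x_{ij}=1$. Then $x_{ij}\le2\Gamma$ for all pairs. Let $\mu$ be the shortest-path metric of the complete graph with edge lengths $\lceil x_{ij}\rceil$. Dijkstra's algorithm computes $\mu_{ij}$ and a shortest path in $\cO(n)$ words, recomputing edge lengths by Lemma~\ref{lem:arith}(a).

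If $x_{ij}>2\mu_{ij}$ for some pair, return the constraint of a shortest path from $i$ to $j$. Its right-hand side is at most $\mu_{ij}$, so it fails by more than a factor $2$. Otherwise accept.

\paragraph{Properties of an accepted point.} By Theorem~\ref{thm:main}, the oracle accepts some $X$ with probability at least $1/2$. Property~(a) holds by construction. Acceptance gives $x_{ij}/2\le\mu_{ij}\le\lceil x_{ij}\rceil\le2x_{ij}$. This is~(c), because the $x_{ij}$ are squared Euclidean distances. Finally,
\[
\capa(\mu)\le2\capa(x)\le4\lambda\dem(x)\le8\lambda\dem(\mu).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}
\begin{proof}
Consider the constraints
\[
\mu_{kl}^2\,x_{ij}\le(1+\epsilon)D^2\mu_{ij}^2\,x_{kl}\qquad(i\ne j,\ k\ne l).
\]
Choose vectors with $f_1=0$ and $\mu_{ij}\le\|f_i-f_j\|\le D\mu_{ij}$, and let $F$ be their Gram matrix. The matrix $F+(\epsilon/2)I$ gives
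\[
x^\star_{ij}=\|f_i-f_j\|^2+\epsilon\in\left[\mu_{ij}^2,\,(1+\epsilon)D^2\mu_{ij}^2\right],
\]
so it satisfies the constraints. Since $\Tr F\le nD^2\Delta$, the family is $(1+2D^2\Delta/\epsilon)$-feasible. Apply Theorem~\ref{thm:main} with the oracle that scans all the constraints. For an accepted matrix, any two of the ratios $x_{ij}/\mu_{ij}^2$ differ by a factor of at most $(1+\epsilon)^2D^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Let $f_i$ be the rows of the matrix $R$ from Lemma~\ref{lem:arith}(c), scaled so that $\min_{i\ne j}\|f_i-f_j\|/\mu_{ij}=1$. Their coordinates are still signed square roots of rationals of $\cO(n)$ words. Each coordinate of $f_i-f_1$ is at most $4D\Gamma$ in absolute value. It can therefore be computed to error $1/(4n)$ as a fixed-point number of $\cO(1)$ words. Call the resulting vector $\tilde f_i$. It is within distance $1/4$ of $f_i-f_1$. Since $\mu_{ij}\ge1$ for $i\ne j$,
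\[
\mu_{ij}/2\le\|\tilde f_i-\tilde f_j\|\le3D\mu_{ij}.
\]
Draw $\sigma$ uniformly from $\{\pm1\}^n$ and compute $z_i=\sigma^T\tilde f_i$, one term at a time. The vector $z$ occupies $\cO(n)$ words. Return the best cut of the form $\{i:z_i\le\theta\}$.

Let $y_{ij}=|z_i-z_j|$. Then $\E[y_{ij}^2]=\|\tilde f_i-\tilde f_j\|^2$, and Khintchine's inequality gives $\E[y_{ij}]\ge\|\tilde f_i-\tilde f_j\|/2$. Consequently,
\[
\E[\capa(y)]\le3D\capa(\mu)\le24D\lambda\dem(\mu)\le96D\lambda\,\E[\dem(y)].
\]
By the triangle inequality in $L^2$, we have $\E[\dem(y)^2]^{1/2}\le2\E[\dem(y)]$. The Paley--Zygmund inequality then gives $\dem(y)\ge\E[\dem(y)]/2>0$ with probability at least $1/16$. By Markov's inequality, $\capa(y)>32\,\E[\capa(y)]$ with probability at most $1/32$. So $\capa(y)/\dem(y)=\cO(D\lambda)$ with probability at least $1/32$. The array $y$ is a nonnegative combination of the arrays $y^S$ of the threshold cuts. One of these cuts therefore has ratio at most $\capa(y)/\dem(y)$.
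\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}
\begin{proof}
Let $h=\lfloor n/2\rfloor$ and $k=\lfloor1/(3\epsilon)\rfloor^2$. For any $k$-element sets $B_1,\dots,B_h\subseteq\{1,\dots,h\}$, take the Gram matrix of the unit vectors
\[
e_1,\dots,e_h,\ \one_{B_1}/\sqrt k,\dots,\one_{B_h}/\sqrt k,
\]
with one more copy of $e_1$ if $n$ is odd. Let $\cY$ be the set of these matrices. Their entries are multiples of $1/k$ in $[0,1]$. Any two differ by at least $1/\sqrt k\ge3\epsilon$ in some entry. Since $1/(36\epsilon^2)\le k\le n^{1-2\delta}/9$,
\[
\log|\cY|=h\log\binom hk\ge hk\log(h/k)=\Omega(n\log n/\epsilon^2).
\]

Say that a query \emph{hits} $Y\in\cY$ if it is within entrywise distance $\epsilon$ of $Y$. A query hits at most one member of $\cY$. The oracle for $K=\{Y\}$ accepts hits. On any other query, it finds the first entry $(i,j)$ that differs from $Y_{ij}$ by more than $\epsilon$, and returns the violated one of $X_{ij}\le Y_{ij}$ and $-X_{ij}\le-Y_{ij}$. Define an oracle for $K=\emptyset$ that behaves identically, except that it answers a hit with $X_{11}\le0$. To distinguish the two, the algorithm must hit $Y$ with probability at least $1/3$. We now choose $Y$ uniformly from $\cY$.

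\paragraph{Bound on memory.} Fix the index of a call and a memory state. The query generated from this pair has a distribution that does not depend on $Y$. So the probability that the algorithm is in this state at this call and hits $Y$ is at most $1/|\cY|$. Summing over indices and states gives $Q2^S/|\cY|\ge1/3$.

\paragraph{Bound on calls.} Before a hit, the oracle has at most $n^2(k+1)\le n^3$ possible answers. For fixed random bits, the algorithm can thus make at most $n^{3Q}$ different queries up to its first hit. Hence $n^{3Q}/|\cY|\ge1/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reach}}
\begin{proof}
Fix an integer $r$ such that $\nu=1/r$ satisfies $6\nu<\min\{\delta,2\gamma\}$. Consider a directed graph with $N$ vertices, where $N$ is large. Let $n=2h$ be the least even number such that $hk\ge N$, where $k=\lceil n^{2\gamma-6\nu}\rceil$. Then $N=\Theta(n^{1+2\gamma-6\nu})$ and $k\le h$. Put
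\[
L=\lceil n^\nu\rceil,\qquad \Lambda=\left\lceil(r+2)\,n^{\nu/2}\sqrt k\right\rceil,\qquad g=\frac1{\Lambda(L+1)},\qquad\epsilon=n^{-\gamma}.
\]

\paragraph{Placing $N$ variables in a correlation matrix.} Let $H$ be the $k$-regular bipartite graph on two copies of $\mathbb Z_h$ that joins $i$ to $i,\dots,i+k-1$. Assign to the vertices $v$ of the directed graph distinct edges $e(v)$ of $H$, in lexicographic order. Draw $\sigma\in\{\pm1\}^N$ from a standard $2r$-wise independent family. Its seeds have $\cO(\log N)$ bits, and each sign is computable in logarithmic space.

For $z\in[0,1]^N$, let $Z$ be the symmetric $n\times n$ matrix with entry $\sigma_vz_v$ at $e(v)$ and zeros elsewhere. Then $\E[\Tr Z^{2r}]$ is at most the number of closed walks of length $2r$ in $H$ that use every edge an even number of times. Such a walk visits at most $r$ vertices besides its start. Each step either returns to one of at most $r+1$ known vertices or moves to a new neighbor. Hence
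\[
\E[\Tr Z^{2r}]\le n\,(r+2)^{2r}k^r\le\Lambda^{2r}.
\]
For every $z$, there is therefore a seed for which $I+Z/\Lambda$ is a correlation matrix.

\paragraph{Testing short distances.} Let $B$ be a set of vertices, $t$ a vertex, and $0\le\ell\le L$ an integer. For each seed, write $y_v=\sigma_vY_{e(v)}$ and form the instance
\[
y_v\le0\quad(v\in B),\qquad \tfrac12(y_{v'}-y_v)\le\tfrac g2\quad(\text{arcs }v\to v'),\qquad -y_t\le-(\ell+1)g .
\]
If $\dist(B,t)>\ell$, take $z_v=\min\{\dist(B,v),L+1\}/(L+1)$. For some seed, $Y=I+Z/\Lambda$ is then a feasible correlation matrix.

If $\dist(B,t)\le\ell$, suppose that some $Y$ violates no constraint by more than $\epsilon$. Summing along a shortest path gives
\[
(\ell+1)g-\epsilon\le y_t\le\epsilon+\ell(g+2\epsilon).
\]
So $\epsilon\ge1/(2\Lambda(L+1)^2)=\Omega(n^{-\gamma+\nu/2})$, which is false for large $n$. In this case the instance is a no-instance for every seed.

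Thus $\dist(B,t)>\ell$ exactly when the assumed algorithm reports feasibility for some seed. Its answers outside the promise do not affect this test, and we stop any run that exceeds its resource bounds. A bounded-error algorithm is amplified by majority vote. Each bit of an instance can be recomputed from the graph, $B$ and the seed in logarithmic space.

\paragraph{Deciding reachability.} We use the breadth-first search of Barnes, Buss, Ruzzo and Schieber~\cite{BBRS}, which stores only every $L$th level. Let $v_0$ be the source. For an offset $a\in\{1,\dots,L\}$, let $B$ consist of $v_0$ and the vertices at distance exactly $a$ from it. Repeatedly add to $B$ all vertices at distance exactly $L$ from the current $B$, until there are none. By induction, the added sets are the levels $a+L,a+2L,\dots$ of the search from $v_0$.

Abandon the offset as soon as more than $1+N/L$ vertices are stored. Different offsets use disjoint levels, so some offset is not abandoned. For that offset, a vertex is reachable from $v_0$ exactly when it is within distance $L$ of the final set $B$.

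The procedure makes polynomially many distance tests. It uses $\cO((N/L)\log N+n^{1+2\gamma-\delta})$ bits. Since $L=N^{\Omega(1)}$ and $\delta>6\nu$, this is $\cO(N^{1-\delta'})$ for some $\delta'>0$.
\end{proof}

\end{document}
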